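\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\suc}{\mathrm{succ}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One-shot source coding with a helper\\ has no formula of low order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known one-shot characterizations of source coding with a helper optimize over an auxiliary random variable. We show that this optimization cannot be replaced by smooth entropies, or by any formula of low order. Roughly, a formula has order $k$ if it ignores the names of the symbols and handles $k$ symbols at a time; convex and semidefinite programs are allowed. For every $\eta>0$ we construct two sources on which all formulas of order $|\cX|^{o(1)}$ agree. With the same helper rate, the main encoder needs at most $\eta\log|\cX|$ bits for one and at least $(1-\eta)\log|\cX|$ bits for the other. A second pair gives the corresponding gap for the helper rate, against order $|\cX|^{1-\eta}$. These bounds are unconditional, and their order is nearly optimal. Assuming that sparse noisy parities are pseudorandom, we also show, for small fixed error probabilities, that no polynomial-time algorithm approximates the region to first order.
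\end{abstract}

\section{Introduction}
One-shot information theory aims to express the cost of a task as an explicit function of an arbitrary distribution, with no independence assumption. For several basic tasks this aim has been met. Smooth R\'enyi entropies describe source coding with and without side information \cite{rw04,rw05}, and also distributed source coding \cite{sw11}. The meta-converse for channel coding \cite{ppv} is a small linear program \cite{matthews}. In each case one can evaluate the answer from the table of probabilities without searching for a code.

The next task in this list is source coding with a helper. One encoder observes $X$, a helper observes $Y$, and the decoder wants only $X$. Wyner \cite{wyner} and Ahlswede and K\"orner \cite{ak} solved the independent and identically distributed (i.i.d.) case. Warsi \cite{warsi} obtained a one-shot achievable region whose leading terms are
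\begin{equation}\label{warsi}
H_0^{\eps}(X|U)\quad\mbox{and}\quad D_\infty^{\eps}(P_{UY}\|P_U\times P_Y),
\end{equation}
where $X\to Y\to U$. Sharper achievability bounds appear in Ref.~\cite{wkt}, a one-shot converse in Ref.~\cite{ajw}, and a formula for general sources in Ref.~\cite{mk}. All of them range over test channels $P_{U|Y}$. Every helper encoder is a test channel, so this range contains the search for a code. The question remains whether the helper problem has an answer as explicit as those for the earlier tasks.

We prove that it does not, for a large class of answers which we call formulas of low order. The class contains the smooth entropies and is closed under sums, maxima, limits and arbitrary scalar operations. It also contains convex programs whose variables and constraints are indexed by short tuples of symbols. Our results are the following.
\begin{itemize}
\item In the worst case, a formula of order $|\cX|^{o(1)}$ estimates the main rate no better, to first order, than the constant $\frac12\log|\cX|$. Likewise, for any fixed $\eta>0$, a formula of order $|\cX|^{1-\eta}$ estimates the helper rate no better than $\frac12\log|\cY|$. This holds at every error probability below one (Theorem~\ref{main}, Corollary~\ref{guess}).
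\item Order $2M_1+2$, where $M_1$ is the number of messages of the main encoder, determines the region up to a constant number of bits and a small change in error (Theorem~\ref{upper}). Order $M_1^{1-\eta}$ fails as above.
\item Assume that noisy parities of $w$ variables are pseudorandom, and fix an error probability in $(0,1/w)$. Then no polynomial-time algorithm locates the region within $\gamma\log(|\cX||\cY|)$ bits, for some constant $\gamma>0$ (Theorem~\ref{algo}).
\end{itemize}
These results concern arbitrary distributions, and say nothing against the single-letter formula for i.i.d. sources. Evaluating that formula is the information bottleneck problem. Bruno and Vaccaro \cite{bv} proved it NP-hard for additive errors that decay polynomially with the alphabet size. The errors excluded here are a constant fraction of the source length.

Several of our tools come from other fields. The notion of order is that of counting logic, in Hella's formulation by bijections \cite{hella}. Comparing a linear system with its homogeneous version is the method of Cai, F\"urer and Immerman \cite{cfi}, which Atserias and Dawar \cite{ad} adapted to approximation. Local consistency from expansion follows Refs.~\cite{grigoriev,schoenebeck}. The closest construction is that of Bhaskara et al.~\cite{bcgvz}, who used random constraints given by codes over large fields to obtain semidefinite gaps for densest subgraph. Our task needs more than one dense subgraph: the decoder's lists must cover the whole first source, and must fail on the second even when they are much longer. For the latter we use the list recovery of multiplicity codes \cite{kopparty,kts}. Theorem~\ref{algo} adapts an idea of Applebaum \cite{applebaum} for densest subhypergraph.

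Section~\ref{notation} fixes notation. Section~\ref{formulas} defines formulas of order $k$ and multiplicity codes, and proves three lemmas about them. Section~\ref{helper} formulates the coding problem and contains the theorems.

\section{Notations}\label{notation}
A source is a probability mass function $P$ on a product $\cX\times\cY$ of finite sets. We write $\cZ$ for the disjoint union of $\cX$ and $\cY$, and extend $P$ by zero to $\cZ\times\cZ$. A second source $P'$ has alphabets $\cX',\cY',\cZ'$. Juxtaposition of tuples means concatenation. For $L\subseteq\cX$ we put $P(L|y)=\Pr\{X\in L\,|\,Y=y\}$. We use $[N]=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. The field with $p$ elements is $\F_p$, and $f^{(j)}$ is the $j$-th formal derivative of a polynomial $f$. Logarithms are binary and $h_2$ is the binary entropy function.

\section{Formulas of order $k$ and multiplicity codes}\label{formulas}

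\begin{definition}($k$-equivalence, after \cite{hella})\label{equiv}
Tuples $z\in\cZ^j$ and $z'\in\cZ'^j$ \emph{agree} if, for all $a,b\in[j]$,
\begin{gather*}
z_a\in\cX\iff z'_a\in\cX',\qquad z_a=z_b\iff z'_a=z'_b,\\
P(z_a,z_b)=P'(z'_a,z'_b).
\end{gather*}
A \emph{$k$-system} is a nonempty set $\cR$ of pairs of agreeing tuples, of lengths $0,\dots,k$, with two properties.
\begin{enumerate}
\item[(i)] $\cR$ is closed under deleting, permuting and repeating coordinates in the same way in both tuples, up to length $k$.
\item[(ii)] If $(z,z')\in\cR$ has length less than $k$, there is a bijection $\pi:\cZ\to\cZ'$ with $(zu,z'\pi(u))\in\cR$ for all $u\in\cZ$.
\end{enumerate}
The sources are \emph{$k$-equivalent} if a $k$-system exists. We write $(P,z)\equiv_k(P',z')$ if $(z,z')$ lies in some $k$-system.
\end{definition}

Systems can be inverted and composed, so $\equiv_k$ is an equivalence relation. A non-integer $k$ is rounded down.

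\begin{definition}(Order)
A function of a source and a tuple of length at most $k$ has \emph{order $k$} if it is constant on the classes of $\equiv_k$. When the tuple is empty we call it a \emph{formula of order $k$}.
\end{definition}

The values may lie in any set, and may depend on parameters such as $\eps$. We allow $k$ to depend on the alphabet sizes. Order $k$ implies every higher order. The next two lemmas show how much the definition covers.

\begin{lemma}\label{closure}
The functions $P(z_a,z_b)$, $\mathbf 1\{z_a=z_b\}$ and $\mathbf 1\{z_a\in\cX\}$ have order $k$. Among functions of at most $k$ variables, order $k$ is preserved by renaming variables, by applying any map to any family of such functions, and by taking a sum, maximum or minimum over one variable.
\end{lemma}
\begin{IEEEproof}
The first claim is the definition of agreement, and renaming is covered by (i). A map applied to equal arguments gives equal values. By (ii), the two sums, maxima or minima being compared have the same terms up to a bijection.
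\end{IEEEproof}

{\bf Remark:} The family in Lemma~\ref{closure} may be infinite, so limits and optimization over real parameters are included. For instance, $2^{H_0^\eps(X|Y)}$ is the least integer $m$ with
\[
\sum_y\inf_{s\ge0}\Big[ms+\sum_x(P(x,y)-s)_+\Big]\ge1-\eps,
\]
and $2^{D_\infty^\eps(P\|P_X\times P_Y)}$ is the least $s$ with
\[
\sum_{x,y}\min\{P(x,y),sP_X(x)P_Y(y)\}\ge1-\eps.
\]
Both have order $2$. So do the Shannon entropies, R\'enyi entropies and information spectra of $X$ and $Y$. Three variables suffice for matrix products, and hence for singular values and maximal correlation. The quantities in \eqref{warsi} have order $k$ whenever $U$ is a tuple of at most $k-2$ symbols and $P_{U|Y}$ has order $k$.

The following lemma uses a familiar averaging argument; compare Refs.~\cite{gkms,dw}.

\begin{lemma}\label{convex}
Let $k\ge2j$. Consider minimizing $\sum_{z}g_0[z](\phi(z))$ over $\phi:\cZ^j\to\R^m$, subject to a family of constraints
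\begin{equation}\label{constraint}
\sum_{z\in\cZ^j}g[w,z](\phi(z))\le0\qquad\mbox{for all }w\in\cZ^j.
\end{equation}
Suppose that $g_0[z]$ and $g[w,z]$ are convex maps from $\R^m$ to $\R\cup\{+\infty\}$, and that they have order $k$ as functions of $(P,z)$ and $(P,w,z)$. Then the infimum has order $k$. For even $j$ this remains true if some components of $\phi$, read as matrices on $\cZ^{j/2}\times\cZ^{j/2}$, must be symmetric and positive semidefinite.
\end{lemma}
\begin{IEEEproof}
Call the classes of $\equiv_k$ colours. Repeated use of (ii) gives the following fact, within one source or between two.

$(\star)$ If $w$ and $w'$ have the same colour and length at most $k-i$, there is a bijection $z\mapsto z'$ of $i$-tuples such that $wz$ and $w'z'$ have the same colour.

Let $P$ and $P'$ be $k$-equivalent. By $(\star)$ with $w$ empty, each colour occurs equally often in both. Let $\phi$ be feasible for $P$. Let $\bar\phi$ be its average over each colour, and let $\phi'$ be the function on $\cZ'^j$ with the same value on each colour.

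Fix a constraint $g$ and the set $W\subseteq\cZ^j$ of tuples of one colour. Put $\bar g[z]=\sum_{w\in W}g[w,z]$. By $(\star)$ and (i), this convex map depends only on the colour of $z$. Jensen's inequality gives
\[
\sum_z\bar g[z](\bar\phi(z))\le\sum_z\bar g[z](\phi(z))\le0 .
\]
By $(\star)$, the sum $\sum_z g[w,z](\bar\phi(z))$ is the same for all $w\in W$. It also equals the corresponding sum for $\phi'$ at any $w'$ of that colour. Thus $\phi'$ satisfies \eqref{constraint}. The same argument shows that the objective does not increase.

For the semidefinite constraints, consider the matrices that are constant on colours. By $(\star)$ and (i) they form an algebra, which contains the identity and is closed under transposition. Matching colours is an isomorphism between the algebras of $P$ and $P'$, and it respects transposition. Let $\Phi$ be a positive semidefinite component of $\phi$. Its average $\bar\Phi$ is symmetric. The projector $\Pi$ onto the negative eigenspaces of $\bar\Phi$ is a polynomial in $\bar\Phi$, so it is constant on colours. Hence $\mathrm{tr}(\bar\Phi\Pi)=\mathrm{tr}(\Phi\Pi)\ge0$, which forces $\Pi=0$. The corresponding matrix $\Phi'$ is symmetric and has the same minimal polynomial as $\bar\Phi$. It is therefore positive semidefinite.

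So the infimum for $P'$ is at most that for $P$. Exchanging the sources gives equality.
\end{IEEEproof}

\begin{definition}(Multiplicity code)
Let $r,t$ be positive integers, let $p>rt$ be prime, and put $G=\F_p^r$. The code $\cC(p,r,t)$ consists of the maps $c_f:\F_p\to G$ given by
\[
c_f(i)=\big(f(i),f^{(1)}(i),\dots,f^{(r-1)}(i)\big),
\]
where $f\in\F_p[T]$ has degree less than $rt$.
\end{definition}

Part (b) below is a weak form of known list recovery bounds \cite{kopparty,kts}. We include their argument in the form we need.

\begin{lemma}\label{code}
Fix $r,t$, and let $p$ be a sufficiently large prime.
\begin{enumerate}
\item[(a)] Restriction to any $t$ positions is a bijection from $\cC(p,r,t)$ to $G^t$. In particular the code has $p^{rt}$ words.
\item[(b)] Let $\Lambda\subseteq\F_p\times G$ with $|\Lambda|\le p^r$. At most $p^{r+2}$ codewords $c$ satisfy $(i,c(i))\in\Lambda$ for at least a fraction $p^{-1/(r+2)}$ of the positions $i$.
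\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $c_f$ vanishes at $t$ positions, then $f$ has $t$ roots of multiplicity at least $r$, so $f=0$. Counting dimensions proves (a).

For (b), let $D_0=\lceil p^{r/(r+1)}\rceil$ and $D=(r+1)D_0$. There are more than $p^r$ monomials in $T,W_0,\dots,W_{r-1}$ with all exponents at most $D_0$. Hence some nonzero polynomial $Q$ of total degree at most $D$ vanishes on $\Lambda$. Write $Q[f]=Q(T,f,\dots,f^{(r-1)})$. For large $p$,
\[
\deg Q[f]\le Drt<p^{(r+1)/(r+2)}<p .
\]
Thus $Q[f]=0$ for every codeword $c_f$ counted in (b).

We show by induction that a nonzero $Q$ of total degree $D'\le D$ has at most $D'p^{r+1}$ solutions $f$ of degree less than $rt$. If $Q$ involves only $T$, it has none. Otherwise let $j$ be the largest index for which $W_j$ occurs, and put $Q_j=\partial Q/\partial W_j$. This is nonzero because $D'<p$. By induction, at most $(D'-1)p^{r+1}$ polynomials satisfy $Q_j[f]=0$.

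For any other solution, $Q_j[f]$ is nonzero at some $i\in\F_p$, since its degree is less than $p$. Differentiating $Q[f]=0$ a total of $m\ge1$ times gives
\[
Q_j[f]\,f^{(j+m)}=R_m(T,f,\dots,f^{(j+m-1)}),
\]
where the polynomial $R_m$ depends only on $Q$. Therefore $i,f(i),\dots,f^{(j)}(i)$ determine all derivatives of $f$ at $i$. These determine $f$, since $\deg f<p$. So there are at most $p^{r+1}$ such solutions. This completes the induction, and $Dp^{r+1}\le p^{r+2}$.
\end{IEEEproof}

\section{Source coding with a helper}\label{helper}
Let $(X,Y)\sim P$. An $(M_1,M_2)$ code consists of a main encoder $e_1:\cX\to[M_1]$, a helper $e_2:\cY\to[M_2]$ and a decoder $\psi:[M_1]\times[M_2]\to\cX$. Its rates are $\log M_1$ and $\log M_2$. We write
\[
\suc(P;M_1,M_2)=\max\Pr\{\psi(e_1(X),e_2(Y))=X\},
\]
where the maximum is over all such codes. Private or shared randomness does not increase it.

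\begin{definition}(One-shot achievability)
The pair $(M_1,M_2)$ is \emph{$\eps$-achievable} for $P$ if $\suc(P;M_1,M_2)\ge1-\eps$.
\end{definition}

Each helper message $m$ defines a list $L_m=\psi([M_1],m)$ of at most $M_1$ symbols. Decoding can succeed only if $X\in L_{e_2(Y)}$. Hence, for every $\rho\ge0$,
\begin{align}\label{lists}
&\suc(P;M_1,M_2)\nonumber\\
&\qquad\le\rho+M_2\max_{|L|\le M_1}\Pr\{P(L|Y)>\rho\}.
\end{align}

\begin{theorem}\label{main}
For every $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Each of (A) and (B) holds for some pair of sources $P,P'$ on common alphabets, with $|\cX|$ arbitrarily large and $|\cY|\le|\cX|^{1/\gamma}$.
\begin{enumerate}
\item[(A)] The sources are $|\cX|^{1-\eta}$-equivalent. The source $P$ has a zero-error code with $M_1\le|\cX|^{1-\gamma}$ and $M_2\le|\cY|^{\eta}$. For all $M_1'$ and all $M_2'\le|\cY|^{1-\eta}$,
\[
\suc(P';M_1',M_2')\le\frac{M_1'}{|\cX|}+|\cX|^{-\gamma}.
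\]
\item[(B)] The source $P$ has a zero-error $(M_1,M_2)$ code with $|\cX|^\gamma\le M_1\le|\cX|^{\eta}$, and the sources are $M_1^{1-\eta}$-equivalent. For all $M_1'\le|\cX|^{1-\eta}$ and $M_2'\le M_2|\cX|^{1/\eta}$,
\[
\suc(P';M_1',M_2')\le|\cX|^{-\gamma}.
\]
\end{enumerate}
\end{theorem}

For $M_1'\le|\cX|$, success probability $M_1'/|\cX|$ is possible with no helper at all. So in (A) the helper for $P'$ is almost useless until it sends nearly all of $Y$.

\begin{IEEEproof}
Fix positive integers $r,d,\kappa,\tau$, to be chosen at the end. Let $p$ be a large prime and put
\begin{gather*}
G=\F_p^r,\qquad \cC=\cC(p,r,2\tau),\\
N=p^{\kappa+d+3},\qquad B=p^{\tau d},\qquad k=p^\kappa,\qquad J=2kp .
\end{gather*}
We call the elements of $V=\F_p\times[N]$ \emph{sites} and the elements of $[B]$ \emph{blocks}. The alphabets are $\cX=V\times G$ and $\cY=[B]\times\cC$. Their sizes are $p^{n_X}$ and $p^{n_Y}$, where
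\[
n_X=\kappa+d+r+4,\qquad n_Y=\tau(d+2r).
\]

{\bf Random source generation:} For each block $h$ and each $i\in\F_p$, draw $v_h(i)\in[N]$ and $b_h(i)\in G$, all uniformly and independently. Block $h$ occupies the sites
\[
S_h=\{(i,v_h(i)):i\in\F_p\}.
\]
We identify functions on $S_h$ with functions on $\F_p$. In both sources, $Y=(h,c)$ is uniform on $\cY$, and $i$ is uniform on $\F_p$ and independent of $Y$. We set
\begin{align*}
X&=\big((i,v_h(i)),\,c(i)\big)&&\mbox{under }P,\\
X&=\big((i,v_h(i)),\,c(i)+b_h(i)\big)&&\mbox{under }P'.
\end{align*}
Two properties hold with probability tending to one as $p\to\infty$.

\emph{Property 1.} Every set of $j\le J$ blocks occupies at least $(p-\tau)j$ sites.

To see this, expose the $pj$ sites of $j$ given blocks one at a time. Given the past, each repeats an earlier site with probability at most $j/N$. By the union bound, the property fails with probability at most
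\begin{align*}
\sum_{j=1}^JB^j\binom{pj}{\tau j}\Big(\frac jN\Big)^{\tau j}
&\le\sum_{j\ge1}\Big(\frac{\mathrm{e}\,p^{d+1}J}{N}\Big)^{\tau j}\\
&=\sum_{j\ge1}\Big(\frac{2\mathrm{e}}{p}\Big)^{\tau j}\to0 .
\end{align*}

\emph{Property 2.} For every $L\subseteq\cX$, fewer than $|\cX|$ blocks $h$ admit a codeword $c$ with
\begin{equation}\label{hit}
P'(L|(h,c))>\frac{|L|}{|\cX|}+p^{-1/3}.
\end{equation}

For fixed $L,h,c$, the left side is an average of $p$ independent indicators, and its mean is $|L|/|\cX|$. By Hoeffding's inequality, \eqref{hit} has probability at most $\exp(-2p^{1/3})$. Different blocks are independent. Take a union bound over $L$, over $|\cX|$ distinct blocks, and over a codeword for each. The property then fails with probability at most
\[
\big(2|\cY|\exp(-2p^{1/3})\big)^{|\cX|}\to0 .
\]
From now on we fix a realization with both properties.

{\bf Encoding and decoding for $P$:} The main encoder sends the site $(i,v)$ of $X$. The helper sends $c$. The decoder outputs $((i,v),c(i))$. This code makes no error, and it has
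\begin{equation}\label{yes}
M_1=p^{\kappa+d+4},\qquad M_2=p^{2\tau r}.
\end{equation}

{\bf Probability of error analysis for $P'$:} Apply \eqref{lists} with $\rho=M_1'/|\cX|+p^{-1/3}$. Property 2 gives
\begin{equation}\label{noA}
\suc(P';M_1',M_2')\le\frac{M_1'}{|\cX|}+p^{-1/3}+\frac{M_2'|\cX|}{B}.
\end{equation}

Next suppose that $|L|\le M_1'\le p^r$, and take $\rho=2p^{-1/(r+2)}$. This exceeds the right side of \eqref{hit}. So the symbols $y$ with $P'(L|y)>\rho$ lie in fewer than $|\cX|$ blocks. For one block $h$, apply Lemma~\ref{code}(b) to
\[
\Lambda=\big\{(i,g-b_h(i)):((i,v_h(i)),g)\in L\big\}.
\]
It shows that the block contains at most $p^{r+2}\le|\cX|$ such symbols. Hence \eqref{lists} gives, for $M_1'\le p^r$,
\begin{equation}\label{noB}
\suc(P';M_1',M_2')\le2p^{-1/(r+2)}+\frac{M_2'|\cX|^2}{|\cY|}.
\end{equation}

{\bf Local consistency:} We show that the shifts $b_h$ can be absorbed on any small set of sites. Let $\cC^\perp$ be the dual of $\cC$ under the standard bilinear form over $\F_p$. By Lemma~\ref{code}(a), each nonzero word of $\cC^\perp$ is nonzero in at least $2\tau+1$ positions.

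Let $\alpha=(\alpha_h)_{h\in[B]}$ be a family of words of $\cC^\perp$. Write $|\alpha|$ for the number of nonzero $\alpha_h$. Regard $\alpha_h$ as a function on $V$ that vanishes outside $S_h$, and put $\partial\alpha=\sum_h\alpha_h$. We claim that
\begin{equation}\label{expand}
|\alpha|\le J\quad\Longrightarrow\quad|\Supp(\partial\alpha)|\ge|\alpha| .
\end{equation}
Let $j=|\alpha|$, and let $m_s$ count the blocks with $\alpha_h\ne0$ that occupy the site $s$. Property 1 gives
\[
\sum_{s:\,m_s\ge2}m_s\le2\sum_{s:\,m_s\ge1}(m_s-1)\le2\tau j .
\]
There are at least $(2\tau+1)j$ pairs $(h,s)$ with $\alpha_h(s)\ne0$. So at least $j$ of them have $m_s=1$. No cancellation occurs at these sites, which proves \eqref{expand}.

For $A\subseteq V$ with $|A|\le J/2$, define
\[
\cD(A)=\{\alpha:|\alpha|\le J,\ \Supp(\partial\alpha)\subseteq A\}.
\]
By \eqref{expand}, each member has $|\alpha|\le|A|\le J/2$. Therefore $\cD(A)$ is a vector space, and $\cD(\emptyset)=\{0\}$. Call a map $a:A\to G$ \emph{consistent} if
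\begin{equation}\label{consistent}
\langle\partial\alpha,a\rangle=\sum_h\langle\alpha_h,b_h\rangle\qquad\mbox{for all }\alpha\in\cD(A).
\end{equation}
The empty map is consistent, and restrictions of consistent maps are consistent. We need two further facts.

First, if $a$ is consistent and $S_h\subseteq A$, then $a|_{S_h}-b_h\in\cC$. Indeed, \eqref{consistent} applied to families supported on the block $h$ shows that this word is orthogonal to $\cC^\perp$.

Second, if $A\subseteq A'$ and $|A'|\le J/2$, every consistent map on $A$ has a consistent extension to $A'$. The unknown values must solve linear equations indexed linearly by the vector space $\cD(A')$. Such a system is unsolvable only if one of its equations contains no unknown and is false. An equation with no unknown comes from some $\alpha\in\cD(A)$, so it is true.

{\bf Equivalence of the sources:} For a tuple $z$ of at most $k$ symbols, let $A(z)$ consist of the sites of its $\cX$-symbols and the sites occupied by the blocks of its $\cY$-symbols. Then $|A(z)|\le kp=J/2$. A consistent map $a$ on $A(z)$ acts on the symbols of $z$ by
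\begin{align*}
\pi_a(s,g)&=(s,\,g+a(s)),\\
\pi_a(h,c)&=(h,\,c+a|_{S_h}-b_h).
\end{align*}
The second line gives a symbol of $\cY$ by the first fact above. Let $\cR$ be the set of all pairs $(z,\pi_a(z))$.

The map $\pi_a$ is injective and respects the two alphabets. Let $x=(s,g)$ and $y=(h,c)$ be symbols of $z$, with $s=(i,v)$. Then $P(x,y)=1/(p|\cY|)$ if $s\in S_h$ and $g=c(i)$, and $P(x,y)=0$ otherwise. The value $P'(\pi_a(x),\pi_a(y))$ follows the same rule with the condition
\[
g+a(s)=\big(c(i)+a(s)-b_h(i)\big)+b_h(i),
\]
which is again $g=c(i)$. So the pairs in $\cR$ agree. Condition (i) of Definition~\ref{equiv} follows by restricting $a$.

For condition (ii), let $z$ have length less than $k$. For each site $s$, choose a consistent extension of $a$ to $A(z)\cup\{s\}$, and use it to define $\pi$ on $\{s\}\times G$. For each block $h$, choose one to $A(z)\cup S_h$, and use it to define $\pi$ on $\{h\}\times\cC$. On each of these sets $\pi$ is a translation, so $\pi$ is a bijection of $\cZ$. By construction $(zu,\pi_a(z)\pi(u))\in\cR$ for all $u$. Thus $P$ and $P'$ are $p^\kappa$-equivalent.

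{\bf Choice of parameters:} For (A), take $r=1$ and $d\ge4/\eta$. Then choose $\kappa$ so large that $\kappa\ge(1-\eta)n_X$, and $\tau$ so large that $n_X+1\le\eta n_Y/2$. The code \eqref{yes} has $M_1=|\cX|/p$ and $M_2\le|\cY|^{\eta/2}$. Also $B\ge|\cY|^{1-\eta/2}$. So for $M_2'\le|\cY|^{1-\eta}$, the last term of \eqref{noA} is at most $1/p$.

For (B), take $d=1$ and $\kappa\ge5/\eta$. Then choose $r$ so large that $\kappa+5\le\eta n_X$, and $\tau\ge(2+1/\eta)n_X+1$. Now $M_1=p^{\kappa+5}\le|\cX|^\eta$, $p^\kappa\ge M_1^{1-\eta}$ and $p^r\ge|\cX|^{1-\eta}$. Also $|\cY|=M_2p^\tau$. So for $M_2'\le M_2|\cX|^{1/\eta}$, the last term of \eqref{noB} is at most $1/p$.

In both cases $r$, $n_X$ and $n_Y$ depend only on $\eta$. The claims therefore hold for a small enough $\gamma$ and every large prime $p$.
\end{IEEEproof}

Fix $\eps\in[0,1)$. Let $\ell_1(P,M_2)$ be the least $\log M_1$ for which $(M_1,M_2)$ is $\eps$-achievable, and define $\ell_2(P,M_1)$ likewise. The constant $\frac12\log|\cX|$ always estimates $\ell_1$ within $\frac12\log|\cX|$. The same holds for $\ell_2$ and $\cY$ whenever $\ell_2$ is finite.

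\begin{corollary}\label{guess}
Let $\eta\in(0,1/2)$. Every formula of order $|\cX|^{o(1)}$ differs from $\ell_1(P,M_2)$ by at least $(\frac12-\eta)\log|\cX|$ on arbitrarily large instances. Every formula of order $|\cX|^{1-\eta}$ differs from $\ell_2(P,M_1)$ by at least $(\frac12-\eta)\log|\cY|$ on arbitrarily large instances where $\ell_2$ is finite.
\end{corollary}
\begin{IEEEproof}
In (B) the two values of $\ell_1$ differ by at least $(1-2\eta)\log|\cX|$, while the formula gives the same value for both sources. In (A) the same is true of $\ell_2$ and $\log|\cY|$, with $M_1$ as in \eqref{yes}. There $\ell_2$ is finite because $Y$ and the site of $X$ determine $X$.
\end{IEEEproof}

The obstruction survives in the limit of large block lengths, which is where the bounds of Ref.~\cite{warsi} were tested.

\begin{corollary}
For every $\eta\in(0,1)$ there are finite sets $\cA,\cB$, a rate $R_2$, and $2^{\Omega(n)}$-equivalent sources $P_n,P_n'$ on $\cA^n\times\cB^n$ with the following property. At asymptotic helper rate $R_2$ per symbol, main rate $\eta\log|\cA|$ is achievable for $\{P_n\}$ with zero error. For $\{P_n'\}$, every main rate below $(1-\eta)\log|\cA|$ forces the error probability to tend to one.
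\end{corollary}
\begin{IEEEproof}
For large $n$, use the construction for (B) with a prime $p\in(2^{n-1},2^n]$. Take $|\cA|=2^{n_X}$, $|\cB|=2^{n_Y}$ and $R_2=2\tau r$, and embed $\cX$ and $\cY$ in $\cA^n$ and $\cB^n$. Matching each unused symbol with itself preserves equivalence. The rate claims follow from (B).
\end{IEEEproof}

We next show that the orders in Theorem~\ref{main} cannot be increased by much. The proof is the usual combination of covering and binning, as in Refs.~\cite{warsi,wkt,ajw}, with the decoder's list in the role of $U$.

\begin{theorem}\label{upper}
There is a formula $S(P;M_1,M_2)$ of order $2M_1+2$ such that, for every source and every integer $s\ge1$,
\begin{align*}
\suc(P;M_1,M_2)&\le S(P;M_1,M_2)\\
&\le\suc(P;sM_1,sM_2)+2/s .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $L$ range over $\cX^{M_1}$, and read each tuple as the set of its entries. Define $S$ as the maximum of
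\[
\sum_{y,L}P_Y(y)\,q(y,L)\,P(L|y)
\]
subject to
\begin{gather*}
0\le q(y,L)\le\mu(L),\\
\sum_Lq(y,L)\le1,\qquad\sum_L\mu(L)=M_2 .
\end{gather*}
Pad shorter tuples by repeating a coordinate. Lemmas~\ref{closure} and \ref{convex}, with $j=M_1+1$, then give the stated order.

Given a code, let $\mu(L)$ count the helper messages whose list is $L$, and let $q(y,L)$ indicate the list of $e_2(y)$. This proves the first inequality.

For the second, take an optimal $(q,\mu)$ and draw $sM_2$ lists independently from $\mu/M_2$. On seeing $y$, the helper accepts each drawn list $L$ with probability $q(y,L)/\mu(L)$. It names the first accepted list, if there is one. Put $\lambda=\sum_Lq(y,L)$. Some list is accepted with probability at least
\[
1-\mathrm{e}^{-s\lambda}\ge\lambda(1-\mathrm{e}^{-s}),
\]
and the first accepted list then has law $q(y,\cdot)/\lambda$. So $X$ lies in the named list with probability at least $(1-\mathrm{e}^{-s})S\ge S-1/s$.

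The main encoder sends a random bin index in $[sM_1]$. Another symbol of the list shares the bin of $X$ with probability at most $1/s$. Fixing the best value of all the randomness completes the proof.
\end{IEEEproof}

Theorem~\ref{main} restricts formulas and not all algorithms. Given $v$ and $b$, Gaussian elimination can decide whether the shifts are absorbed by one map on all of $V$. The last theorem covers all polynomial-time algorithms. It has a smaller gap, and it needs a hardness assumption of the kind studied in Refs.~\cite{alekhnovich,abw}.

\begin{definition}(Noisy parity assumption of arity $w$)
There are rational constants $\sigma>0$ and $\nu\in(0,1/2)$ for which the following holds. Let $B=\lceil N^{1+\sigma}\rceil$, and draw $v_1,\dots,v_B\in[N]^w$ uniformly and independently. Consider two laws for $(v_h,b_h)_{h\in[B]}$. In the first, the $b_h$ are independent uniform bits. In the second,
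\begin{equation}\label{planted}
b_h=\sum_{i=1}^wa(v_h(i))+\xi_h ,
\end{equation}
where $a:[N]\to\F_2$ is uniform and the $\xi_h$ are independent Bernoulli$(\nu)$ bits. No randomized polynomial-time algorithm distinguishes the two laws with advantage $\Omega(1/\log N)$.
\end{definition}

\begin{theorem}\label{algo}
Suppose that the noisy parity assumption holds for some arity $w\ge3$. Then there is $\gamma>0$ such that, for every fixed $\eps\in(0,1/w)$, no randomized polynomial-time algorithm solves the following problem with probability $2/3$. Given a rational table $P$ and integers $M_1,M_2$, and with $\Gamma=(|\cX||\cY|)^\gamma$, distinguish between:
\begin{itemize}
\item $(M_1,M_2)$ is $\eps$-achievable;
\item $(\lfloor\Gamma M_1\rfloor,\lfloor\Gamma M_2\rfloor)$ is not $\eps$-achievable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Fix a rational $\nu'\in(\nu,1/2)$ and put
\[
\theta=1-h_2(\nu'),\quad\omega=\frac{\theta}{2(w+1)},\quad r=\Big\lfloor\frac{\sigma\log N}{2w+2}\Big\rfloor .
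\]
Let $G=\F_2^r$ and $q=2^r$. Let $\cC\subseteq G^w$ consist of the words with sum zero. Given $v_h\in[N]^w$ and $b_h\in G$, define a source with $\cX=[w]\times[N]\times G$ and $\cY=[B]\times\cC$ as follows. Draw $Y=(h,c)$ and $i\in[w]$ uniformly and independently. Put $g=c+(b_h,0,\dots,0)$ and $X=(i,v_h(i),g_i)$. The table has size polynomial in $N$.

Let $M_1=wN$. Let $M_2$ be the number of words of $G^w$ whose sum has Hamming weight at most $\nu'r$, so that $M_2\le q^{w-\theta}$. Choose $\gamma$ so that $\Gamma\le q^\omega$ for large $N$.

{\bf Planted shifts:} Suppose that the $r$ coordinates of the $b_h$ follow \eqref{planted} independently, with the same $v$. Then \eqref{planted} holds with $a$ and $\xi_h$ taking values in $G$. The helper computes $u_i=g_i+a(v_h(i))$ for all $i\in[w]$. These sum to $\xi_h$, so it can send $u$ whenever $\xi_h$ has weight at most $\nu'r$. The main encoder sends the first two components $(i,v)$ of $X$, and the decoder outputs $(i,v,u_i+a(v))$. The expected fraction of blocks with a heavier $\xi_h$ tends to zero. By Markov's inequality, $(M_1,M_2)$ is $\eps$-achievable with probability $1-o(1)$.

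{\bf Uniform shifts:} Fix $L\subseteq\cX$ with $|L|\le q^\omega M_1=q^{\omega-1}|\cX|$. Let $\delta_i$ be its density in $\{i\}\times[N]\times G$. Let $W_h$ be the fraction of $c\in\cC$ with $P(L|(h,c))=1$. The $W_h$ are independent, and their mean is $\prod_i\delta_i\le q^{w(\omega-1)}$. By Hoeffding's inequality, their average exceeds its mean by more than $\sqrt{|\cX|/B}$ with probability at most $\mathrm{e}^{-2|\cX|}$. For large $N$ we have $\sqrt{|\cX|/B}\le q^{-w}$. Hence, with probability $1-o(1)$, all such lists satisfy
\[
\Pr\{P(L|Y)=1\}\le2q^{w(\omega-1)}.
\]
Since $P(L|y)$ is a multiple of $1/w$, we may apply \eqref{lists} with $\rho=1-1/w$. The success probability of the enlarged code is at most
\[
1-\frac1w+2q^{w-\theta+\omega}q^{w(\omega-1)}=1-\frac1w+2q^{-\theta/2}.
\]
This is below $1-\eps$ for large $N$.

An algorithm as in the statement would thus distinguish planted from uniform shifts with advantage $1/3-o(1)$. Given a binary instance, place its bits in a uniformly chosen coordinate of the $b_h$. Fill the earlier coordinates with freshly planted bits and the later ones with uniform bits. The hybrid argument gives advantage $(1/3-o(1))/r=\Omega(1/\log N)$, contrary to the assumption.
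\end{IEEEproof}

\section{Conclusion}
Two sources can agree in all smooth entropies of $X$ and $Y$, and in every other formula of low order, while a helper is very useful for one and almost useless for the other. Within this class, a first-order description of the one-shot region needs about as many variables as the decoder's list has entries, and that many suffice. Under the noisy parity assumption and at small fixed error probabilities, no other polynomial-time description is first-order accurate either. It remains open whether the full gaps of Theorem~\ref{main} hold against all polynomial-time algorithms under a standard assumption.

\end{document}
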